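# At most one outlier per hole: projection preconditioners for unsteady Stokes flow in planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the steady inf-sup constant $\beta$ controls the projection (Cahouet–Chabard) preconditioner for the unsteady Stokes problem. We consider constant coefficients, no-slip walls, exact subproblem solves, and the staggered grid discretization on an arbitrary connected union of square cells. In the plane, if the domain has $m$ holes, then for every time step at most $m$ eigenvalues of the preconditioned Schur complement lie below $c\beta^2$, where $c>0$ is an absolute constant. A correction of rank at most $m$ removes these outliers. The number $m$ is optimal. For a square containing a perforated screen, $\beta$ stays bounded away from zero, while the condition number grows at least like $h^{-1/2}$ at a time step proportional to the mesh size $h$. In three dimensions the same growth occurs in domains homeomorphic to a ball. For the continuous problem, the uniform inf-sup condition holds with a constant $c\beta$ on every bounded simply connected planar domain.

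**Key words.** projection method, preconditioning, Stokes equations, inf-sup constant, multiply connected domains

## 1. Introduction

Each implicit time step for the Stokes equations with constant density $\rho$ and viscosity $\mu$ leads, after scaling, to

$$
\mathbf u-\epsilon^2\Delta\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=g\quad\text{in }\Omega,\qquad \mathbf u=0\quad\text{on }\partial\Omega. \tag{1.1}
$$

Here $\epsilon=(\mu\Delta t/\rho)^{1/2}$ is the viscous length. Griffith [8] proposed to precondition the staggered grid (MAC) discretization of this problem by one step of a projection method; see also [6]. Cai [5] showed that the preconditioned eigenvalues other than 1 are those of the Schur complement preconditioned by the Cahouet–Chabard operator [4]. For the square, he also stated that they lie in $[\beta^2,1]$ for every $\epsilon$, where $\beta$ is the steady inf-sup constant. The argument in [5, §3.2] treats every velocity with nonzero divergence as a gradient, which is not true in general, and we do not rely on it. The statement nevertheless suggests a question that makes sense on every domain: *is the steady problem, up to a constant factor, the hardest one for this preconditioner?*

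Bounds that are uniform in $\epsilon$ were first obtained under convexity or regularity assumptions [3, 11, 13, 15]. Mardal, Schöberl and Winther [12] proved the underlying uniform inf-sup condition on every bounded Lipschitz domain. Their constant comes from a Bogovskii operator and is not controlled by $\beta$. Interpolation between the steady and inviscid problems does not give such control either, because the divergence has a kernel [9, Remark 2]. Recent work on complicated geometries [16, 17, 19, 20] concerns slender or perforated domains, where $\beta$ itself is small, and modifies the pressure preconditioner accordingly. In [16], the number of non-unit eigenvalues of the steady Schur complement is related empirically to the wall area and the number of obstacles. To our knowledge, no earlier result relates the steady and unsteady spectra through the topology of the domain.

In this paper we answer the question for the MAC scheme with exact subproblem solves. Let $\lambda_k(\epsilon)$ be the $k$-th smallest eigenvalue of the preconditioned Schur complement, with $\epsilon=\infty$ denoting the steady problem. On every connected planar union of cells with $m$ holes, we prove

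$$
\lambda_{k+m}(\epsilon)\ \ge\ c\,\lambda_k(\epsilon')\qquad\text{for }\epsilon\le\epsilon'\le\infty, \tag{1.2}
$$

where $c>0$ is an absolute constant (Theorem 3.3). Only holes within about two viscous lengths of another wall need to be counted. In particular, the answer is yes if there are no holes, whatever the shape of the domain. In general, at most $m$ steady solves give a coarse correction that restores the lower bound $c\beta^2$ (Corollary 3.4). For the continuous problem, the same argument extends the theorem of [12] to every bounded simply connected planar domain with $\beta>0$, with a constant proportional to $\beta$ (Theorem 3.5).

If there are holes, the answer is no. For every $m\ge1$ there are domains with $m$ holes and with $\beta$ above an absolute constant, on which exactly $m$ eigenvalues tend to zero under refinement at suitable time steps. With many holes, the smallest eigenvalue can be $O(h^{2/3}\log(1/h))$ (Theorem 4.3). The planar restriction in (1.2) cannot be removed (Theorem 4.4).

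Several ingredients are classical. Cutting off a stream function near the boundary goes back to Leray and Hopf [10]. Logarithmic cutoffs around small holes are standard in homogenization [2], as are perforated walls [7]. The coarse correction is of the usual deflation type [14]. The main new step is to carry out the cutoff, with no geometric assumption, at the cost of at most one linear condition per hole.

Section 2 describes the discretization and the preconditioner. Section 3 contains the eigenvalue analysis, section 4 the examples, and section 5 some concluding remarks.

## 2. Discretizations and preconditioners

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. Lengths are measured in mesh widths. Thus, in the discrete problem, $\epsilon^2=\mu\Delta t/(\rho h^2)$.

### 2.1. Spatial discretization

The cell $z+[0,1]^2$ is labelled by $z\in\mathbb Z^2$. Distances and diameters of sets of cells refer to the maximum norm of their labels. The fluid domain $\Omega$ is a finite set of cells, connected through common edges. All other cells are solid.

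Two solid cells are joined if they share a vertex, and this divides the solid into *components*. The infinite component is the *outer wall*. The finite components are the *holes*, and $m$ is their number. For a component $X$, let $\overline X=X+\{0,1\}^2$ be its set of vertices. These sets are pairwise disjoint.

For $f$ defined on $\mathbb Z^2$, put $\delta_kf(z)=f(z+e_k)-f(z)$ and $\delta f=(\delta_1f,\delta_2f)$. The array of all second differences is $\delta^2f$. Norms and inner products are Euclidean.

The velocity components $u_1(z)$ and $u_2(z)$ are located on the left and bottom edges of the cell $z$. The space $\mathbf U$ consists of the velocities that vanish on every edge not shared by two fluid cells. In particular, $\mathbf u(z)=0$ for every solid cell $z$. The space $\mathbf P$ consists of the functions on $\Omega$ with mean zero. The divergence

$$
D\mathbf u=\delta_1u_1+\delta_2u_2
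$$

maps $\mathbf U$ onto $\mathbf P$. The gradient is $G=-D^*$, and $L^c=DG$ is the pressure Laplacian.

Let $L$ be the symmetric five-point vector Laplacian with the usual reflected ghost values at the walls, and put $E(\mathbf u)=(-L\mathbf u,\mathbf u)$. Compared with extension by zero, reflection doubles some squared differences at the walls. Hence

$$
\|D\mathbf u\|^2\le\|\delta\mathbf u\|^2\le E(\mathbf u)\le2\|\delta\mathbf u\|^2 . \tag{2.1}
$$

The first inequality follows from the Fourier transform on $\mathbb Z^2$ and the Cauchy–Schwarz inequality. We use no other property of the boundary treatment.

For a function $\psi$ on the vertices, let $\operatorname{curl}\psi=(\delta_2\psi,-\delta_1\psi)$. The divergence-free elements of $\mathbf U$ are exactly the fields $\operatorname{curl}\psi$ for which $\psi$ is constant on each $\overline X$. We denote this constant by $\psi(X)$, and normalize $\psi$ to vanish on the outer wall.

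### 2.2. The projection method based preconditioner

Put

$$
A=I-\epsilon^2L,\qquad S=-DA^{-1}G,\qquad \mathbb S^{-1}=(-L^c)^{-1}+\epsilon^2I .
$$

The system matrix and the preconditioner of [5, 8] are

$$
M=\begin{bmatrix}A&G\\-D&0\end{bmatrix},\qquad
P_1^{-1}=\begin{bmatrix}I&G(L^c)^{-1}\\0&\mathbb S^{-1}\end{bmatrix}
\begin{bmatrix}I&0\\-D&-I\end{bmatrix}
\begin{bmatrix}A^{-1}&0\\0&I\end{bmatrix}.
$$

Let $\Pi=G(L^c)^{-1}D$, the orthogonal projection of $\mathbf U$ onto the gradients. As observed in [5],

$$
P_1^{-1}M=\begin{bmatrix}I&(I-\Pi)A^{-1}G\\0&\mathbb S^{-1}S\end{bmatrix}.
$$

It is therefore enough to study the eigenvalues $\lambda_1(\epsilon)\le\lambda_2(\epsilon)\le\cdots$ of $\mathbb S^{-1}S$ on $\mathbf P$.

### 2.3. Variational representations

For $g\in\mathbf P$, define

$$
\|g\|_{-1}=\min_{D\mathbf u=g}\|\mathbf u\|=\sup_{Gq\neq0}\frac{(g,q)}{\|Gq\|}.
$$

Then $\|\Pi\mathbf u\|=\|D\mathbf u\|_{-1}$. We use the two quadratic forms

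$$
\begin{aligned}
F_\epsilon(g)&=\epsilon^{-2}(S^{-1}g,g)=\min_{D\mathbf u=g}\big(E(\mathbf u)+\epsilon^{-2}\|\mathbf u\|^2\big),\\
H_\epsilon(g)&=\epsilon^{-2}(\mathbb S^{-1}g,g)=\|g\|^2+\epsilon^{-2}\|g\|_{-1}^2 .
\end{aligned}
$$

The numbers $\lambda_k(\epsilon)$ are the min-max values of $H_\epsilon/F_\epsilon$. By (2.1), they lie in $(0,1]$.

The right-hand expressions also make sense for $\epsilon=\infty$. The $\lambda_k(\infty)$ are then the eigenvalues of the steady Schur complement, and $\lambda_1(\infty)=\beta^2$, where $\beta$ is the discrete inf-sup constant of $\Omega$.

## 3. Analysis

### 3.1. Discrete Poincaré inequalities

A *square of side* $\sigma\ge1$ is a set $Q=z+\{0,\dots,\sigma\}^2$. We write $f_Q$ for the mean of $f$ over $Q$. The norm $\|\delta f\|_Q$ involves only differences between points of $Q$. We use the standard inequalities

$$
\sum_Q|f-f_Q|^r\lesssim\sigma^r\sum_Q|\delta f|^r,\qquad r=1,2. \tag{3.1}
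$$

The following consequences are also well known.

**Lemma 3.1.** *Let $Q'\subset Q$ be squares of sides $\sigma'\le\sigma$.*

*(i) We have $|f_{Q'}-f_Q|^2\lesssim\log(2\sigma/\sigma')\|\delta f\|_Q^2$. Moreover, $|f(z)-f_Q|^2\lesssim\log(2\sigma)\|\delta f\|_Q^2$ for $z\in Q$.*

*(ii) If at least $\kappa\sigma'$ columns of $Q'$, or at least $\kappa\sigma'$ rows, contain a zero of $f$, then $|f_Q|^2\le C_\kappa\log(2\sigma/\sigma')\|\delta f\|_Q^2$.*

*Proof.* (i) Choose squares $Q'=Q_0\subset\dots\subset Q_J=Q$ with sides $\sigma_j=\min(2^j\sigma',\sigma)$, where $J=\lceil\log_2(\sigma/\sigma')\rceil$. By (3.1) with $r=1$,

$$
|f_{Q_{j-1}}-f_{Q_j}|\lesssim\sigma_j^{-1}\sum_{Q_j}|\delta f| .
$$

Sum over $j$ and apply the Cauchy–Schwarz inequality, using

$$
\Big\|\sum_j\sigma_j^{-1}\mathbf 1_{Q_j}\Big\|^2\lesssim\sum_{j,k}2^{-|j-k|}\lesssim J .
$$

For a point value, take $Q'$ of side 1.

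(ii) Let $\Gamma$ be the union of those columns or rows. Summation along them gives $\|f\|_\Gamma\lesssim\sigma'\|\delta f\|_{Q'}$. Therefore

$$
|\Gamma|^{1/2}|f_{Q'}|\le\|f\|_\Gamma+\|f-f_{Q'}\|_{Q'}\lesssim\sigma'\|\delta f\|_{Q'} .
$$

Since $|\Gamma|\ge\kappa\sigma'^2$, the conclusion follows from (i). ∎

### 3.2. Analysis of the preconditioner on domains with holes

For $0<\epsilon<\infty$, put $\ell=\lceil\epsilon\rceil$. Two distinct solid components are *adjacent* if their distance is at most $2\ell$. Let $m_\epsilon\le m$ be the number of holes that are adjacent to another component.

The next lemma replaces a velocity by one with the same divergence whose size is controlled as well.

**Lemma 3.2.** *There is a subspace $W\subset\mathbf U$ of codimension at most $m_\epsilon$ with the following property. For every $\mathbf u\in W$ there is $\mathbf w\in\mathbf U$ such that $D\mathbf w=D\mathbf u$ and*

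$$
E(\mathbf w)+\epsilon^{-2}\|\mathbf w\|^2\lesssim E(\mathbf u)+\epsilon^{-2}\|\Pi\mathbf u\|^2. \tag{3.2}
$$

*Proof.* Put $\mathbf v=\Pi\mathbf u$. If $\epsilon\le1$, take $W=\mathbf U$ and $\mathbf w=\mathbf v$, since $E(\mathbf v)\le16\|\mathbf v\|^2$.

Assume now that $\epsilon>1$, so that $\epsilon\le\ell\le2\epsilon$. Write $\mathbf u-\mathbf v=\operatorname{curl}\psi$, and put

$$
T=\|\delta\mathbf u\|^2+\ell^{-2}\|\mathbf v\|^2 .
$$

We shall construct a function $\eta$, constant on each $\overline X$, such that

$$
\|\delta^2\eta\|^2+\ell^{-2}\|\delta(\psi-\eta)\|^2\lesssim T. \tag{3.3}
$$

This suffices. Indeed, the field

$$
\mathbf w=\mathbf u-\operatorname{curl}\eta=\mathbf v+\operatorname{curl}(\psi-\eta)
$$

belongs to $\mathbf U$ and has the divergence of $\mathbf u$. The first expression bounds $E(\mathbf w)$ and the second bounds $\|\mathbf w\|$.

*Step 1: local affine approximations.* For $y\in\mathbb Z^2$, let $Q(y)$ be the square of side $30\ell$ centered at $y$, and put

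$$
e(y)^2=\|\delta\mathbf u\|_{Q(y)}^2+\ell^{-2}\|\mathbf v\|_{Q(y)}^2 .
$$

We say that an affine function $b$ *fits at* $y$ if

$$
\|\psi-b\|_{Q(y)}+\ell\|\delta(\psi-b)\|_{Q(y)}\lesssim\ell^2e(y). \tag{3.4}
$$

Let $a_y$ be the affine function with $\operatorname{curl}a_y=\mathbf u_{Q(y)}$ and with the same mean as $\psi$ on $Q(y)$. It depends linearly on $\mathbf u$. Since

$$
\operatorname{curl}(\psi-a_y)=\mathbf u-\mathbf u_{Q(y)}-\mathbf v,
$$

two applications of (3.1) show that $a_y$ fits at $y$.

Call a hole $X$ *small* if $1+\operatorname{diam}X\le\ell/8$. All other components, including the outer wall, are *large*.

If $X$ is large and $y\in X$, then the constant $\psi(X)$ fits at $y$. To see this, note that $X$ contains a path from $y$, inside $Q(y)$, that meets at least $\ell/16$ columns or at least $\ell/16$ rows. Both $\mathbf u$ and $\psi-\psi(X)$ vanish on this path. Lemma 3.1(ii) with $Q'=Q=Q(y)$ gives $|\mathbf u_{Q(y)}|\lesssim e(y)$, and hence $\|\delta\psi\|_{Q(y)}\lesssim\ell e(y)$. Applying the same lemma and (3.1) to $\psi-\psi(X)$ gives (3.4).

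*Step 2: the linear conditions.* Divide the components into three types.

- **(a)** *Isolated holes*, which are adjacent to no component. We impose no condition.
- **(b)** *Pairs* of small holes that are adjacent to each other and to no other component. For each pair, we fix a cell $y$ in it and impose the two conditions $\nabla a_y=0$.
- **(c)** All remaining components, including the outer wall. For each large hole $X$ of this type, we impose $\psi(X)=0$. Among the small holes of this type, we select a maximal family of disjoint triples, each triple being connected under adjacency. For each selected triple, we fix a cell $y$ in it and impose the three conditions $a_y=0$.

These conditions are linear in $\mathbf u$, and there are at most $m_\epsilon$ of them. They define $W$. From now on, $\mathbf u\in W$.

We claim that every cell $x$ of a component $X$ of type (c) lies within distance $9\ell$ of a point at which the zero function fits.

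If $X$ is large, this point is $x$ itself. Suppose that $X$ is small. If a large component can be reached from $X$ in at most two adjacency steps, take the first large component on the way. It is of type (c), so zero fits at each of its cells.

Otherwise, $X$ is adjacent to a small hole $Y$. Since $X$ and $Y$ do not form a pair, a third small hole is adjacent to one of them. These three holes are of type (c). By maximality, one of them belongs to a selected triple. The fixed cell $y$ of that triple is at most four steps from $X$, and $a_y=0$ fits at $y$.

In both cases the distance is at most $\ell/8+4(2\ell+\ell/8)<9\ell$. This proves the claim.

*Step 3: gluing.* Fix a smooth function $\theta$ with compact support in $(-1,1)^2$ whose integer translates sum to 1. For nodes $i\in\ell\mathbb Z^2$, put $\theta_i(x)=\theta((x-i)/\ell)$.

A node $i$ *touches* $X$ if $\theta_i$ does not vanish identically on $\overline X$. In that case $X$ has a cell within distance $\ell$ of $i$. Hence two components touched by the same node are adjacent, and the cases in the following table are mutually exclusive.

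| The node $i$ touches | Affine function $b_i$ | Point $y_i$ |
|---|---|---|
| no component | $a_i$ | $i$ |
| a large isolated hole $X$ | $\psi(X)$ | a cell of $X$ nearest to $i$ |
| a small isolated hole | $a_y$, for one fixed cell $y$ of the hole | $y$ |
| one or both holes of a pair | $a_y$, with $y$ as in Step 2 | $y$ |
| components of type (c) | $0$ | a point given by the claim |

In every case, $b_i$ fits at $y_i$, and $y_i$ is within distance $10\ell$ of $i$. Thus $Q(y_i)$ contains all lattice points within distance $5\ell$ of $i$. These squares have bounded overlap, so

$$
\sum_ie(y_i)^2\lesssim T .
$$

Define $\Psi=\sum_i\theta_ib_i$. On $R_i=i+[0,2\ell]^2$, only the nine nodes $j\in R_i$ contribute to this sum. Put $\hat e_i=\sum_{j\in R_i}e(y_j)$.

For such a node $j$, both $Q(y_i)$ and $Q(y_j)$ contain the lattice points of $R_i$. So (3.4) gives $\|b_j-b_i\|_{R_i}\lesssim\ell^2\hat e_i$. Since $b_j-b_i$ is affine,

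$$
|b_j-b_i|+\ell|\nabla(b_j-b_i)|\lesssim\ell\hat e_i\quad\text{on }R_i .
$$

Differentiating $\Psi-b_i=\sum_j\theta_j(b_j-b_i)$, we obtain

$$
|\nabla(\Psi-b_i)|+\ell|\nabla^2\Psi|\lesssim\hat e_i\quad\text{on }R_i .
$$

First and second differences at lattice points of $i+[0,\ell)^2$ involve only points of $R_i$. Sum over these lattice points, use (3.4) for $\psi-b_i$, and then sum over $i$. The result is

$$
\|\delta^2\Psi\|^2+\ell^{-2}\|\delta(\psi-\Psi)\|^2\lesssim T. \tag{3.5}
$$

By construction, $\Psi$ is constant on $\overline X$ unless $X$ is a small isolated hole. On such a hole, $\Psi=a_y$.

*Step 4: small isolated holes.* Let $X$ be such a hole, with fixed cell $y$. Put

$$
d=1+\operatorname{diam}X,\qquad \Lambda=\log\frac{\ell}{2d}\ge\log4 .
$$

The hole meets $d$ columns or $d$ rows of the square of side $2d$ centered at $y$. Since $\mathbf u$ vanishes on $X$, Lemma 3.1(ii) gives

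$$
|\nabla a_y|^2=|\mathbf u_{Q(y)}|^2\lesssim\Lambda\,e(y)^2. \tag{3.6}
$$

Fix a smooth function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. With $r$ the Euclidean distance from $x$ to $y$, define

$$
\gamma_X(x)=\chi\big(\Lambda^{-1}\log(\ell/r)\big)\,\big(a_y(x)-a_y(y)\big).
$$

For $r\le2d$, and in particular on $\overline X$, this function equals $a_y-a_y(y)$. It vanishes for $r\ge\ell$, and hence on the vertices of every other component. Between these radii, $|\nabla^2\gamma_X|\lesssim|\nabla a_y|/(\Lambda r)$. Summing over the lattice and using (3.6), we find

$$
\|\delta^2\gamma_X\|^2\lesssim\frac{|\nabla a_y|^2}{\Lambda^2}\Big(1+\log\frac\ell d\Big)\lesssim e(y)^2 .
$$

Also $\|\delta\gamma_X\|\lesssim\ell\|\delta^2\gamma_X\|$, because the support has diameter $O(\ell)$.

The fixed cells of distinct isolated holes are more than $2\ell$ apart. Hence their squares $Q(y)$, and the supports of the differences of the $\gamma_X$, have bounded overlap. Together with (3.5), this shows that

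$$
\eta=\Psi-\sum_X\gamma_X
$$

satisfies (3.3). It is constant on the vertices of each component, as required. ∎

We can now compare the spectra at two time steps.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for every planar domain $\Omega$ as in section 2.1, every finite $\epsilon>0$ and every $\epsilon'\in[\epsilon,\infty]$,*

$$
\lambda_{k+m_\epsilon}(\epsilon)\ge c\,\lambda_k(\epsilon'),\qquad 1\le k\le\dim\mathbf P-m_\epsilon .
$$

*In particular, at most $m_\epsilon\le m$ eigenvalues of $\mathbb S^{-1}S$ lie outside $[c\beta^2,1]$. If $\Omega$ has no holes, all eigenvalues lie in this interval for every time step.*

*Proof.* Let $\mathbf u_g$ be the minimizer in the definition of $F_{\epsilon'}(g)$. It depends linearly on $g$. There is a subspace $V\subset\mathbf P$ of codimension $k-1$ on which $F_{\epsilon'}\le\lambda_k(\epsilon')^{-1}H_{\epsilon'}$. The subspace

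$$
V_0=\{g\in V:\mathbf u_g\in W\}
$$

has codimension at most $k-1+m_\epsilon$. For $g\in V_0$, Lemma 3.2 gives

$$
F_\epsilon(g)\lesssim E(\mathbf u_g)+\epsilon^{-2}\|g\|_{-1}^2
\le\frac{H_{\epsilon'}(g)}{\lambda_k(\epsilon')}+H_\epsilon(g)
\le\frac{2H_\epsilon(g)}{\lambda_k(\epsilon')}. \tag{3.7}
$$

The last step uses $H_{\epsilon'}\le H_\epsilon$ and $\lambda_k(\epsilon')\le1$. The min-max principle completes the proof. ∎

The conditions defining $W$ are explicit, so they also provide a remedy for the outliers. Write them as $(\mathbf f_j,\mathbf u)=0$ with $\mathbf f_j\in\mathbf U$. Solve the steady problems

$$
-L\mathbf u_j+Gp_j=\mathbf f_j,\qquad D\mathbf u_j=0 .
$$

Let the columns of $Z$ be a basis of the span of the $p_j$.

**Corollary 3.4.** *Let $B=\mathbb S^{-1}+Z(Z^*SZ)^{-1}Z^*$. The added term has rank at most $m_\epsilon$, and the eigenvalues of $BS$ lie in $[c\beta^2,2]$ for an absolute constant $c>0$.*

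*Proof.* Take $\epsilon'=\infty$ above. The minimizer $\mathbf u_g$ is $E$-orthogonal to the divergence-free fields, so $(\mathbf f_j,\mathbf u_g)=-(p_j,g)$. By (3.7) with $k=1$, we have $F_\epsilon(g)\lesssim\beta^{-2}H_\epsilon(g)$ whenever $Z^*g=0$.

For general $g$, put $g_1=SZ(Z^*SZ)^{-1}Z^*g$ and $g_0=g-g_1$. Then $Z^*g_0=0$, and

$$
F_\epsilon(g)=F_\epsilon(g_0)+F_\epsilon(g_1),\qquad
\epsilon^{-2}(Bg,g)=H_\epsilon(g)+F_\epsilon(g_1).
$$

The last expression is at most $2F_\epsilon(g)$. Conversely,

$$
F_\epsilon(g_0)\lesssim\beta^{-2}H_\epsilon(g_0)\le2\beta^{-2}\big(H_\epsilon(g)+F_\epsilon(g_1)\big).
$$

Hence $F_\epsilon(g)\lesssim\beta^{-2}\epsilon^{-2}(Bg,g)$. ∎

**Remark 1.** If $\mathbb S^{-1}$ is replaced by $B$ in $P_1^{-1}$, the preconditioned system remains block triangular, with diagonal blocks $I$ and $BS$. The corollary therefore describes the full system as well.

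### 3.3. Analysis of the continuous problem

In this subsection, $\Omega\subset\mathbb R^2$ is a bounded domain and norms are those of $L^2$. Let $\beta_\Omega\le1$ be its inf-sup constant. If $\beta_\Omega>0$, every $g\in L^2(\Omega)$ with mean zero is the divergence of some $\mathbf u\in H_0^1(\Omega)^2$ with $\|\nabla\mathbf u\|\le\beta_\Omega^{-1}\|g\|$. The pressure seminorm associated with the preconditioner is

$$
|q|_\epsilon^2=\min_{q_1\in H^1(\Omega)}\big(\|\nabla q_1\|^2+\epsilon^{-2}\|q-q_1\|^2\big).
$$

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, on every bounded simply connected planar domain,*

$$
\sup_{0\ne\mathbf w\in H_0^1(\Omega)^2}\frac{(\nabla\cdot\mathbf w,q)}{(\|\mathbf w\|^2+\epsilon^2\|\nabla\mathbf w\|^2)^{1/2}}\ \ge\ c\,\beta_\Omega\,|q|_\epsilon \tag{3.8}
$$

*for all $q\in L^2(\Omega)$ and all $\epsilon>0$.*

*Proof.* We may assume $\beta_\Omega>0$. Let $q_1$ be the minimizer above, and put $g=\epsilon^{-2}(q-q_1)$. Then $(g,r)=(\nabla q_1,\nabla r)$ for all $r\in H^1(\Omega)$. Thus $g$ has mean zero, and

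$$
(g,q)=\epsilon^2\|g\|^2+\|\nabla q_1\|^2=|q|_\epsilon^2 .
$$

Choose $\mathbf u\in H_0^1(\Omega)^2$ with $\nabla\cdot\mathbf u=g$ and $\|\nabla\mathbf u\|\le\beta_\Omega^{-1}\|g\|$. Let $\operatorname{curl}\psi$ be its $L^2$ projection onto $\operatorname{curl}H_0^1(\Omega)$, and put $\mathbf v=\mathbf u-\operatorname{curl}\psi$.

The field $\mathbf v+\nabla q_1$ is irrotational, so it equals $\nabla\phi$ for some $\phi\in H^1_{\rm loc}(\Omega)$. It is also orthogonal to $\nabla H^1(\Omega)$. Testing with bounded truncations of $\phi$ gives $\mathbf v=-\nabla q_1$.

Extend $\mathbf u$, $\mathbf v$ and $\psi$ by zero. We apply Steps 1 and 3 of Lemma 3.2 with $\ell=\epsilon$, using integrals and derivatives in place of sums and differences.

Because $\Omega$ is simply connected, every $y\notin\Omega$ is joined to the boundary of $y+[-\ell,\ell]^2$ by a continuum in this square that avoids $\Omega$. One coordinate projection of the continuum has length at least $\ell$. The proof of Lemma 3.1(ii) with $Q'=Q=Q(y)$ therefore applies to functions in $C_c^\infty(\Omega)$, and by density to $H_0^1(\Omega)$. Consequently, zero fits at every $y\notin\Omega$.

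If the support of $\theta_i$ meets the complement of $\Omega$, take $b_i=0$ and choose $y_i$ in that intersection. Otherwise take $b_i=a_i$ and $y_i=i$. Then $\Psi\in C_c^\infty(\Omega)$. By (3.5), the field $\mathbf w=\mathbf u-\operatorname{curl}\Psi$ satisfies

$$
\|\mathbf w\|^2+\epsilon^2\|\nabla\mathbf w\|^2\lesssim\|\mathbf v\|^2+\epsilon^2\|\nabla\mathbf u\|^2\le\beta_\Omega^{-2}|q|_\epsilon^2 .
$$

Since $(\nabla\cdot\mathbf w,q)=|q|_\epsilon^2$, this proves (3.8). ∎

**Remark 2.** Every bounded John domain has $\beta_\Omega>0$ [1]. Thus Theorem 3.5 covers, for example, the slit square and the von Koch snowflake, neither of which is Lipschitz.

## 4. Examples

We return to the discrete problem. The examples rest on one mechanism. A screen with narrow gaps offers little resistance to potential flow, which is the flow described by $(-L^c)^{-1}$. It offers a large resistance to viscous flow, which tends to go around it.

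### 4.1. Perforated screens

Let $s\ge2$ and $m\ge1$ be integers with $n=ms\ge4$. Start with the box of cells $(x,y)$ with $|x|\le n$ and $0\le y\le2n$. Make the cells $(0,y)$ with $0\le y\le n$ solid, except for the *gaps*

$$
(0,y_j),\qquad y_j=(j-1)s+\lfloor s/2\rfloor,\qquad j=1,\dots,m .
$$

Call the resulting domain $\Omega(n,s)$. It has $m$ holes. Scaled to the unit square, it has mesh size $h=1/(2n+1)$.

**Lemma 4.1.** *There is an absolute constant $\beta_0>0$ such that $\beta\ge\beta_0$ on every $\Omega(n,s)$.*

*Proof.* We use the fact that the MAC inf-sup constant of a square or a cube is bounded below independently of the mesh [18]. This also follows from the continuous inf-sup condition by averaging normal components over edges or faces.

Let $g\in\mathbf P$. A velocity supported on the left edges of the gaps moves the value of $g$ in each gap to its left neighbor. Its energy is $\lesssim\|g\|^2$. We may therefore assume that $g$ vanishes in the gaps.

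The other fluid cells are covered by seven blocks $Q_1,\dots,Q_7$ of $n\times n$ fluid cells. They run up the left side, over the screen, and down the right side, and consecutive blocks share at least $n^2/4$ cells. Split $g$ into pieces $g_k$ with disjoint supports contained in $Q_k$.

Let $t_k$ be the sum of all values of $g_1,\dots,g_k$. Then $t_0=t_7=0$ and $|t_k|\lesssim n\|g\|$. Let $\phi_k$ be the indicator of $Q_k\cap Q_{k+1}$ normalized to have sum 1, so that $\|\phi_k\|\le2/n$. The functions

$$
g_k-t_k\phi_k+t_{k-1}\phi_{k-1}
$$

are supported in $Q_k$, have mean zero and norm $\lesssim\|g\|$, and add up to $g$. Solve the divergence equation in each block and extend by zero. This gives $F_\infty(g)\lesssim\|g\|^2$. ∎

The next lemma bounds $F_\epsilon$ from below by means of pressures that jump across the screen.

**Lemma 4.2.** *Let $f$ be a function on the box that vanishes for $y\ge n$. Put $p=\operatorname{sign}(x)f$, with $\operatorname{sign}(0)=0$, and*

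$$
J(f)=\sum_j\big(f(-1,y_j)^2+f(1,y_j)^2\big).
$$

*Then, for all $g\in\mathbf P$,*

$$
(p,g)^2\le F_\epsilon(g)\,\big(J(f)+\epsilon^2\|\delta f\|^2\big),
$$

*where the differences of $f$ are taken inside the box.*

*Proof.* Let $D\mathbf u=g$, so that $(p,g)=-(Gp,\mathbf u)$. On the two vertical edges of the $j$-th gap, $|Gp|=|f(\pm1,y_j)|$. On every other fluid edge, $|Gp|$ is at most the absolute value of the corresponding difference of $f$.

The cell below each gap is solid. Hence the sum of $u_1^2$ over the vertical edges of the gaps is at most $\|\delta\mathbf u\|^2\le E(\mathbf u)$. It follows that

$$
|(p,g)|\le J(f)^{1/2}E(\mathbf u)^{1/2}+\|\delta f\|\,\|\mathbf u\| .
$$

Apply the Cauchy–Schwarz inequality and minimize over $\mathbf u$. ∎

**Theorem 4.3.** *The following hold on $\Omega(n,s)$.*

*(i) If $s\le\epsilon\le n$, then*

$$
\lambda_1(\epsilon)\lesssim\Big(1+\frac{s\log s}{\epsilon}\Big)\Big(\frac1{s\epsilon}+\frac\epsilon n\Big).
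$$

*In particular, $\lambda_1(\epsilon)\lesssim h^{1/2}$ for $s=2$ and $\epsilon=\sqrt n$. For $n=s^3$ and $\epsilon=s$, we have $\lambda_1(\epsilon)\lesssim h^{2/3}\log(1/h)$.*

*(ii) If $s$ exceeds an absolute constant and $\epsilon=\lceil\sqrt{\log s}\,\rceil$, then for every $m\ge1$,*

$$
\lambda_m(\epsilon)\lesssim\frac{\log\log s}{\log s},\qquad\lambda_{m+1}(\epsilon)\ge c\beta_0^2 .
$$

*Proof.* (i) Let $\ell=\lceil\epsilon\rceil$. Put $g=\operatorname{sign}(x)/\ell$ for $1\le|x|\le\ell$ and $0\le y<n$, and $g=0$ elsewhere. Then $\|g\|^2=2n/\ell$. In Lemma 4.2, take

$$
f=\Big(1-\frac{|x|}{2n}\Big)\Big(1-\frac yn\Big)_+ .
$$

We have $(p,g)\ge n/2$, $J(f)\le2n/s$ and $\|\delta f\|^2\lesssim1$. Hence

$$
F_\epsilon(g)\gtrsim\frac{n^2}{n/s+\epsilon^2}. \tag{4.1}
$$

To estimate $\|g\|_{-1}$, let $\Sigma_j$ be the strip $(j-1)s\le y<js$. Let $q_j^\pm$ be the mean of a pressure $q$ over the part of this strip where $1\le\pm x\le\ell$. Then

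$$
(g,q)=s\sum_j(q_j^+-q_j^-).
$$

By summation along rows, $q_j^\pm$ differs by at most $(\ell/s)^{1/2}\|Gq\|_{\Sigma_j}$ from the mean over the $s\times s$ block on the same side of the screen and adjoining it. By Lemma 3.1(i), that mean differs from $q(\pm1,y_j)$ by $\lesssim(\log s)^{1/2}\|Gq\|_{\Sigma_j}$. The two cells $(\pm1,y_j)$ are joined through the gap. Therefore

$$
|q_j^+-q_j^-|^2\lesssim(\ell/s+\log s)\|Gq\|_{\Sigma_j}^2 .
$$

Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$
\|g\|_{-1}^2\lesssim n(\ell+s\log s),\qquad H_\epsilon(g)\lesssim\frac n\epsilon\Big(1+\frac{s\log s}\epsilon\Big). \tag{4.2}
$$

Now use $\lambda_1(\epsilon)\le H_\epsilon(g)/F_\epsilon(g)$.

(ii) The second inequality follows from Theorem 3.3 and Lemma 4.1. For the first, let $g_j=\operatorname{sign}(x)\epsilon^{-2}$ on the two blocks

$$
1\le|x|\le\epsilon,\qquad y_j\le y<y_j+\epsilon,
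$$

and $g_j=0$ elsewhere. With $r_j$ the Euclidean distance to $(0,y_j)$, put

$$
f_j=\min\Big\{1,\ \frac{\big(\log(s/(4r_j))\big)_+}{\log(s/(8\epsilon))}\Big\}.
$$

This function equals 1 for $r_j\le2\epsilon$ and vanishes for $r_j\ge s/4$. It satisfies $\|\delta f_j\|^2\lesssim1/\log s$. The supports for different $j$ are separated and lie below the row $y=n$.

For $t\in\mathbb R^m$, let $g=\sum_jt_jg_j$ and $f=\sum_jt_jf_j$. Then

$$
(p,g)=2|t|^2,\qquad J(f)=2|t|^2,\qquad\epsilon^2\|\delta f\|^2\lesssim|t|^2 .
$$

Lemma 4.2 gives $F_\epsilon(g)\gtrsim|t|^2$.

On the other hand, $\|g\|^2=2|t|^2/\epsilon^2$. Applying Lemma 3.1(i) in the two blocks at each gap, as in part (i), gives $\|g\|_{-1}^2\lesssim|t|^2\log\epsilon$. Thus

$$
\frac{H_\epsilon(g)}{F_\epsilon(g)}\lesssim\frac{\log\epsilon}{\epsilon^2}
$$

on a space of dimension $m$. The min-max principle gives the result. ∎

**Remark 3.** In the case $s=2$, $\epsilon=\sqrt n$, the time step satisfies $\mu\Delta t/\rho=nh^2\approx h/2$. This is the scaling imposed by an advective CFL condition. The largest eigenvalue is at least $c\beta_0^2$, so the condition number of $\mathbb S^{-1}S$ is $\gtrsim h^{-1/2}$.

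Part (ii) shows that the index shift $m$ in (1.2) cannot be reduced, for any $m$. It also shows that no symmetric correction of rank less than $m$ can achieve the conclusion of Corollary 3.4 on all domains with $m$ holes. Indeed, the kernel of such a correction meets the $m$-dimensional space used in the proof.

**Remark 4.** The examples also apply to the continuous problem on the Lipschitz polygons underlying $\Omega(n,s)$. The proof of Lemma 4.1 gives $\beta_\Omega\gtrsim1$, with each gap and its left neighbor treated as a $2\times1$ rectangle. Let $g$ be piecewise constant and $\epsilon\ge1$. Averaging normal velocities over edges shows that the continuous $F_\epsilon(g)$ is $\gtrsim$ the discrete one. Averaging pressures over cells shows that the continuous $H_\epsilon(g)$ is $\lesssim$ the discrete one. By duality, the best constant on the right of (3.8) tends to zero along the sequences in Theorem 4.3.

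Theorem 3.5 therefore fails already with one hole. In particular, the interpolation estimate [20, (24)], whose constant depends only on the steady constant, cannot hold on all Lipschitz domains. The version with a domain-dependent constant follows from [12] and is unaffected.

### 4.2. A three-dimensional example

The definitions of section 2 for $F_\epsilon$, $H_\epsilon$, $\lambda_k$ and $\beta$ extend directly to cubic cells. Let $n\ge4$ be even. In the box $|x|\le n$, $0\le y,z\le2n$, make the cells

$$
x=0,\qquad y\in\{0,2,\dots,n\},\qquad0\le z\le n
$$

solid. They form a row of pins standing on the floor. The fluid region is homeomorphic to a ball.

**Theorem 4.4.** *On these domains, $\beta\gtrsim1$, while $\lambda_1(\sqrt n)\lesssim n^{-1/2}$.*

*Proof.* Move $g$ from each cell between two pins to its neighbor in the negative $x$-direction. The remaining fluid cells are covered by a bounded number of cubes of $n^3$ fluid cells, connected through overlaps of $\gtrsim n^3$ cells. The proof of Lemma 4.1 then gives $\beta\gtrsim1$.

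Every horizontal layer with $z\le n$ is a copy of $\Omega(n,2)$. Take $g$ and $f$ from the proof of Theorem 4.3(i), with $s=2$ and $\epsilon=\sqrt n$. Multiply $g$ by $\mathbf 1_{\{z<n\}}$ and $f$ by $(1-z/n)_+$. Applying (4.2) in each layer gives $H_\epsilon(g)\lesssim n^2/\epsilon$.

The proof of Lemma 4.2 applies with $J(f)$ summed over the layers. Here $(p,g)\gtrsim n^2$, $J(f)\lesssim n^2$ and $\|\delta f\|^2\lesssim n$. Hence

$$
F_\epsilon(g)\gtrsim\frac{n^4}{n^2+\epsilon^2n},\qquad\lambda_1(\epsilon)\lesssim\frac1\epsilon+\frac\epsilon n .
$$

This is the required bound for $\epsilon=\sqrt n$. ∎

## 5. Concluding remarks

For the planar MAC scheme, reducing the time step can make the projection preconditioner worse by more than a fixed factor in at most one mode per hole. Perforated screens attain this count, and a coarse correction of the same rank removes the effect. In three dimensions, the absence of holes does not give such protection.

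The outliers of section 4 are confined to intermediate time steps. Suppose that a planar $\Omega$ lies in a box of side $O(n)$. Using the potential flow in the definition of $F_\epsilon$ gives $\lambda_1(\epsilon)\ge(1+16\epsilon^2)^{-1}$. Using the steady flow and Friedrichs' inequality gives $\lambda_1(\epsilon)\gtrsim\beta^2\epsilon^2/(n^2+\epsilon^2)$. Together these yield $\lambda_1(\epsilon)\gtrsim\beta/n$ for $1\le\epsilon\le n$. Thus, among domains with $\beta\ge\beta_0$, the worst growth exponent of the condition number lies between $2/3$ and $1$. We have not determined this exponent or the best constant in Theorem 3.3, and we have not treated inexact subproblem solves.

## References

[1] G. Acosta, R. G. Durán, and M. A. Muschietti, *Solutions of the divergence operator on John domains*, Adv. Math., 206 (2006), pp. 373–401.

[2] G. Allaire, *Homogenization of the Navier–Stokes equations in open sets perforated with tiny holes I*, Arch. Rational Mech. Anal., 113 (1991), pp. 209–259.

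[3] J. H. Bramble and J. E. Pasciak, *Iterative techniques for time dependent Stokes problems*, Comput. Math. Appl., 33 (1997), pp. 13–30.

[4] J. Cahouet and J.-P. Chabard, *Some fast 3D finite element solvers for the generalized Stokes problem*, Internat. J. Numer. Methods Fluids, 8 (1988), pp. 869–895.

[5] M. Cai, *Analysis of some projection method based preconditioners for models of incompressible flow*, arXiv:1310.1059, 2013.

[6] M. Cai, A. Nonaka, J. B. Bell, B. E. Griffith, and A. Donev, *Efficient variable-coefficient finite-volume Stokes solvers*, Commun. Comput. Phys., 16 (2014), pp. 1263–1297.

[7] C. Conca, *Étude d'un fluide traversant une paroi perforée I, II*, J. Math. Pures Appl., 66 (1987).

[8] B. E. Griffith, *An accurate and efficient method for the incompressible Navier–Stokes equations using the projection method as a preconditioner*, J. Comput. Phys., 228 (2009), pp. 7565–7595.

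[9] E. Henríquez, J. J. Lee, and S. Rhebergen, *Robust preconditioning for an HDG discretization of the time-dependent Stokes equations*, arXiv:2604.07202, 2026.

[10] E. Hopf, *Ein allgemeiner Endlichkeitssatz der Hydrodynamik*, Math. Ann., 117 (1941), pp. 764–775.

[11] G. M. Kobelkov and M. A. Olshanskii, *Effective preconditioning of Uzawa type schemes for a generalized Stokes problem*, Numer. Math., 86 (2000), pp. 443–470.

[12] K.-A. Mardal, J. Schöberl, and R. Winther, *A uniform inf-sup condition with applications to preconditioning*, arXiv:1201.1513, 2012.

[13] K.-A. Mardal and R. Winther, *Uniform preconditioners for the time dependent Stokes problem*, Numer. Math., 98 (2004), pp. 305–327.

[14] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987), pp. 355–365.

[15] M. A. Olshanskii, J. Peters, and A. Reusken, *Uniform preconditioners for a parameter dependent saddle point problem with application to generalized Stokes interface equations*, Numer. Math., 105 (2006), pp. 159–191.

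[16] V. Pimanov, O. Iliev, I. Oseledets, and E. Muravleva, *On the efficient preconditioning of the Stokes equations in tight geometries*, arXiv:2307.05266, 2023.

[17] E. Sande, T. Koch, M. Kuchta, and K.-A. Mardal, *On a robust inf-sup condition for the Stokes problem in slender domains – with application to preconditioning*, arXiv:2510.24590, 2025.

[18] D. Shin and J. C. Strikwerda, *Inf-sup conditions for finite-difference approximations of the Stokes equations*, J. Austral. Math. Soc. Ser. B, 39 (1997), pp. 121–134.

[19] Q. Xin, Y. Xie, and S. Gong, *A geometry-robust Nečas-type inequality for Stokes preconditioning*, arXiv:2611.11442, 2026.

[20] Q. Xin, Y. Xie, C.-S. Zhang, S. Gong, and J. Xu, *Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars*, arXiv:2609.06999, 2026.
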